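# Without eigenvalue bounds, sparse Gaussian graphical models can require nearly complete observations

Claude

*Autonomous unpublished manuscript*

**Abstract**
A Gaussian graphical model on a known bounded-degree graph with $n$ vertices can be learned in total variation from $O(n)$ complete observations, however ill-conditioned it is. We show that this can fail completely when a small fraction of each observation is missing. For every $\varepsilon\in(0,1/2]$ and every even $n$, we construct a graph of degree $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ that carries two Gaussian models with arbitrarily close marginals on *every* set of at most $(1-\varepsilon)n$ variables. The two halves of the variables are independent in one model and have canonical correlation arbitrarily close to one in the other. For large $n$, the degree is optimal up to one logarithmic factor. Now let entries be missing independently with probability $q$. We prove that, without eigenvalue bounds, the worst-case sample complexity over graphs of degree $d\le n/2$ is $(1-q)^{-(1+o(1))n}$ when $qd\to\infty$ and $qn/\log n\to\infty$. In this regime, discarding every incomplete observation attains the optimal exponent. The hard models are necessarily very ill-conditioned.

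**Keywords** Missing data · Gaussian graphical model · Sample complexity · Side constraint · Secret sharing

## 1 Introduction

Consider $m$ independent copies of $\xi\sim\mathcal N(0,\Theta^{-1})$ in $\mathbb R^n$, where the off-diagonal support of $\Theta$ lies in a graph of maximum degree $d$. With complete data, sparsity alone makes this model learnable. If the graph is known, $O(nd)$ samples give a small total variation error for every such $\Theta$ (Devroye et al. 2020). The graph itself can be selected without a bound on the condition number, provided that the nonzero partial correlations are bounded away from zero (Misra et al. 2020; see also Kelner et al. 2020).

With missing entries, one can maximize the observed likelihood (Städler and Bühlmann 2012), or start from an inverse probability weighting (IPW) estimate $\hat s$ of the covariance matrix (Kolar and Xing 2012; Loh and Wainwright 2012; Park et al. 2020). Since $\hat s$ may be indefinite, a side constraint is often added (Loh and Wainwright 2015; Fan et al. 2019). Zhang and Yang (2023) proposed

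$$\min_{x\succ0,\ \|x\|\le\alpha}\ -\log\det x+\langle\hat s,x\rangle+\lambda\|x\|_{1,\rm off},\tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm, and proved that the alternating direction method of multipliers solves it at a linear rate.

The statistical guarantees for IPW methods suggest that missing entries are cheap. At missing rate $q$, only pairs of variables need to be seen together, and the sample size grows by a fixed power of $1/(1-q)$. The lower bounds for covariance estimation have the same form (Lounici 2014). However, the guarantees for precision matrices depend on eigenvalues or norms of $\Theta$. We ask what sparsity achieves when no such quantity, for instance the radius $\alpha$ in (1.1), is bounded.

For dense models the answer is easy, because the variance of a nearly constant sum of all $n$ variables is visible only in complete observations. A bounded-degree model, on the other hand, is specified by local regressions, and one might expect marginals of bounded size to control it. We show that even the marginals on 99% of the variables need not do so. Our results, all for centered models without eigenvalue bounds, are as follows.

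- *Nearly complete marginals do not suffice.* For even $n$, there is a graph of degree $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ on which the marginals of size at most $(1-\varepsilon)n$ cannot separate independence of the two halves from almost perfect correlation (Theorem 3.1). If each observation lacks an $\varepsilon$-fraction of its entries, no finite sample size gives a uniform guarantee. This holds even if the statistician chooses the entries adaptively (Corollary 3.1).
- *The degree is nearly optimal.* On every graph of degree at most $d$, where $2\le d\le n/2$, two marginals that each omit $\lfloor n\log d/(8d)\rfloor$ variables control the whole distribution (Theorem 3.2).
- *Complete-case analysis has the optimal exponent.* Under independent missingness, the worst-case sample complexity is $(1-q)^{-(1+o(1))n}$ if $d\le n/2$, $qd\to\infty$ and $qn/\log n\to\infty$ (Theorem 4.1).

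We know of no published superpolynomial sample lower bound for bounded-degree Gaussian models under independent missingness. The obstruction differs from those caused by nonignorable missingness (Verchand et al. 2026) or by pairs that are never observed together (Vinci et al. 2019). In Theorem 4.1 the model is identifiable, and both the graph and the mechanism are known. For discrete models with bounded interactions, efficient learning under random erasures is possible (Hamilton et al. 2017; Goel et al. 2019).

The proof stores a global linear statistic in such a way that its square is a sparse quadratic form, while no small set of coordinates reveals it. This is a real, sparse version of multiplicative secret sharing (Ben-Or et al. 1988; Cramer et al. 2000) and is related to private circuits (Ishai et al. 2003). We build it on the square complexes introduced for locally testable and quantum codes (Dinur et al. 2022; Panteleev and Kalachev 2022). The expansion argument adapts those of Leverrier and Zémor (2022) and Dinur et al. (2023). The quadratic form is a cup product with Reed–Solomon local codes, a device used for quantum gates by Golowich and Lin (2025) and Li et al. (2026). We prove the required statements over $\mathbb R$ directly. The only deep result that we cite is the existence of Ramanujan Cayley graphs.

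Section 2 introduces the algebraic objects behind the lower bounds. Section 3 treats nearly complete marginals, and Sect. 4 treats independent missingness and the side constraint. Section 5 concludes. The main construction is given in the Appendix.

We write $[n]=\{1,\dots,n\}$ and use $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and positive semidefinite matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Total variation distance is denoted by $\rm TV$, and $P_S$ is the marginal of $P$ on the coordinates in $S$. Logarithms are natural, and $C,C_1,C_2$ are absolute constants.

## 2 Tools and definitions

### 2.1 Gaussian models

For a graph $G$ on $[n]$, let $\mathcal N(G)$ be the set of laws $\mathcal N(0,\Theta^{-1})$ with $\Theta\succ0$ and $\Theta_{ij}=0$ for all distinct nonadjacent $i,j$. A *record* is a pair $(S,\xi_S)$, where $S$ is the set of observed coordinates. When $n$ is even, we split $[n]$ into halves $I_1,I_2$. We write $\operatorname{cc}(P)$ for the largest correlation under $P$ between a linear function of $\xi_{I_1}$ and a linear function of $\xi_{I_2}$. The halves are independent exactly when $\operatorname{cc}(P)=0$.

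We use two standard facts. First, if $\xi$ has precision matrix $\Theta$ and $T$ is a surjective linear map, then the precision matrix of $T\xi$ has the quadratic form

$$z\mapsto\min\{x^T\Theta x:\ Tx=z\}.\tag{2.1}$$

Second, for positive definite $\Sigma,\Sigma'$, one has (Devroye et al. 2018)

$${\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|.\tag{2.2}$$

If $\Sigma'$ is the empirical second moment matrix of $m$ complete samples, the norm in (2.2) has mean square $n(n+1)/m$. Hence $Cn^2$ complete samples give total variation error at most $1/9$ with probability at least $0.95$.

### 2.2 Schemes and hiding sets

**Definition 2.1** A *scheme* of length $N$ and width $w$ is a triple $(H,B,\ell)\in\mathbb S^N_+\times\mathbb S^N\times\mathbb R^N$ with two properties. Each row has at most $w$ positions at which $H$ or $B$ is nonzero, and

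$$x^TBx=(\ell\cdot x)^2\quad\text{for all }x\in\ker H.\tag{2.3}$$

A set $M\subseteq[N]$ is *hiding* if some $h\in\ker H$ is supported on $M$ and satisfies $\ell\cdot h=1$.

Thus $\ell\cdot x$ can be changed arbitrarily within $\ker H$ by altering only the coordinates of a hiding set.

For a matrix $A$ with $N$ rows, the *pullback* $(A^THA,A^TBA,A^T\ell)$ is again a scheme, because $\ker A^THA=\{x:Ax\in\ker H\}$. If $A$ has at most $k_1$ nonzero entries per column and $k_2$ per row, the pullback has width $wk_1k_2$.

**Proposition 2.1** *There are absolute constants $w_0,N_0\in\mathbb N$ and $\beta\in(0,1)$ such that, for every $N\ge N_0$, there is a scheme of length $N$ and width $w_0$ in which every set of size at least $(1-\beta)N$ is hiding.*

*Proof* See Appendices 6.1–6.4. □

The next result makes all sets of a prescribed small density hiding. It is in the spirit of the distance amplification of Alon et al. (1995).

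**Proposition 2.2** *For every $N\ge1$ and $\varepsilon\in(0,1/2]$, there is a scheme of length $N$ and width*

$$w(\varepsilon):=C_1\varepsilon^{-1}\log^2(1/\varepsilon)$$

*in which every set of size at least $\varepsilon N$ is hiding.*

*Proof* Put $K=\lfloor\varepsilon N/2\rfloor$. If $K<N_0$, then $N<2N_0/\varepsilon$ and we use $(0,\mathbf 1\mathbf 1^T,\mathbf 1)$, in which every nonempty set is hiding.

Otherwise, let $k=\lceil N/K\rceil\le5/\varepsilon$ and $t=\lceil\beta^{-1}\log(2ek)\rceil$. Draw $t$ independent uniform $k$-to-one maps $[kK]\to[K]$. Fix $U\subseteq[K]$ with $|U|>\beta K$ and $J\subseteq[kK]$ with $|J|=K$. The probability that all the maps send $J$ outside $U$ is at most $(1-\beta)^{tK}<(2ek)^{-K}$. There are at most $(2ek)^K$ pairs $(U,J)$, so we can fix maps for which this happens for no pair.

Let $A\in\mathbb R^{K\times N}$ have $A_{ij}\ne0$ exactly when one of the maps sends $j$ to $i$. Choose its nonzero entries algebraically independent over $\mathbb Q$. Pull back the scheme of length $K$ from Proposition 2.1 by $A$. The width is $w_0t^2k\le w(\varepsilon)$.

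Let $|M|\ge\varepsilon N\ge2K$, and let $A_M$ consist of the columns indexed by $M$. Let $M_0\subseteq M$ index a basis of its column space, so that $|M_0|\le K$. The space $\ker A_M^T=\ker A_{M_0}^T$ has a basis with entries in the field generated by the entries of $A_{M_0}$. For $j\in M\setminus M_0$, the nonzero entries of column $j$ are algebraically independent over that field. Each basis vector is orthogonal to column $j$, and therefore vanishes on its support.

Let $U$ be the union of the supports of the vectors in $\ker A_M^T$. We have found at least $K$ columns that avoid $U$, so $|U|\le\beta K$. By Proposition 2.1, some $h\in\ker H$ vanishes on $U$ and has $\ell\cdot h=1$. This vector is orthogonal to $\ker A_M^T$. Thus $h=Ax$ for some $x$ supported on $M$, and $M$ is hiding. □

## 3 Nearly complete marginals

### 3.1 Indistinguishable models

We take two copies of a scheme and correlate their hidden statistics.

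**Lemma 3.1** *Let $(H,B,\ell)$ be a scheme of length $N$ and width $w$ that has a hiding set. Identify each half $I_1,I_2$ of $[2N]$ with $[N]$. There is a graph $G$ on $[2N]$ of maximum degree at most $2w$ such that, for every $\eta>0$, some $P,Q\in\mathcal N(G)$ satisfy*

*(a) $\operatorname{cc}(P)=0$, $\operatorname{cc}(Q)\ge1-\eta$ and ${\rm TV}(P,Q)\ge1-\eta$;*

*(b) ${\rm TV}(P_S,Q_S)\le\eta$ whenever $I_1\setminus S$ or $I_2\setminus S$ is hiding.*

*Proof* For $c\in[0,1)$ and $\rho>0$, define

$$R_c=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad\Theta_c=I\otimes(\rho^{-2}H+\rho I)+R_c^{-1}\otimes B.$$

These matrices are all supported on one graph $G$ of degree at most $2w$, and $\Theta_0$ is block diagonal. We fix $c$ and let $\rho\to0$. All $o(1)$ terms below are uniform in $x$.

For $x=(x_1,x_2)$, put $z=(z_1,z_2)=(\ell\cdot x_1,\ell\cdot x_2)$ and

$$J(x)=\sum_{i=1}^2\big(\rho^{-2}x_i^THx_i+\rho\|x_i\|^2\big),\qquad F_c(x)=J(x)+z^TR_c^{-1}z=J(x)+z_2^2+\frac{(z_1-cz_2)^2}{1-c^2}.$$

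Then $x^T\Theta_cx-F_c(x)=x^TDx$ with $D=R_c^{-1}\otimes(B-\ell\ell^T)$. By (2.3) and polarization, this form vanishes on $\ker H\times\ker H$. Let $u$ be the component of $x$ orthogonal to that subspace, and let $\kappa>0$ be a lower bound for the positive eigenvalues of $H$. Then

$$|x^TDx|\le2\|D\|\|u\|\|x\|,\qquad J(x)\ge\kappa\rho^{-2}\|u\|^2+\rho\|x\|^2\ge2\sqrt{\kappa/\rho}\,\|u\|\|x\|.$$

Consequently,

$$x^T\Theta_cx=(1+o(1))F_c(x).\tag{3.1}$$

In particular $\Theta_c\succ0$ for small $\rho$. Let $P$ and $Q$ have precision matrices $\Theta_0$ and $\Theta_c$.

Take $h\in\ker H$ with $\ell\cdot h=1$. For given $z$, the minimum of $F_c$ lies between $z^TR_c^{-1}z$ and $z^TR_c^{-1}z+\rho\|h\|^2\|z\|^2$, as the choice $x_i=z_ih$ shows. By (2.1) and (3.1), the covariance matrix of $(\ell\cdot\xi_{I_1},\ell\cdot\xi_{I_2})$ tends to $R_0$ under $P$ and to $R_c$ under $Q$. This gives (a) when $c$ is close to one and $\rho$ is small.

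For (b), suppose by symmetry that $h$ can be chosen with support in $I_1\setminus S$. Let $\{a,b\}=\{0,c\}$, in either order. Given $x$, put $\delta=z_1-bz_2$ and $x'=(x_1-\delta h,x_2)$. Then $x'_S=x_S$ and $F_b(x')=J(x')+z_2^2$. Since $R_a^{-1}\succeq I/2$, we have $\delta^2\le4F_a(x)$. We also have $\rho\|x_1\|^2\le F_a(x)$ and $Hh=0$. Therefore

$$J(x')-J(x)\le2\rho|\delta|\|x_1\|\|h\|+\rho\delta^2\|h\|^2\le\big(4\sqrt\rho\|h\|+4\rho\|h\|^2\big)F_a(x).$$

Thus $F_b(x')\le(1+o(1))F_a(x)$. By (2.1) and (3.1), each of the precision matrices of $P_S$ and $Q_S$ is at most $1+o(1)$ times the other. Now (2.2) gives ${\rm TV}(P_S,Q_S)\to0$. There are finitely many sets $S$, so (b) holds for small $\rho$. □

**Theorem 3.1** *Let $n$ be even and $\varepsilon\in(0,1/2]$. There is a graph $G$ on $[n]$ of maximum degree at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ such that, for every $\eta>0$, some $P,Q\in\mathcal N(G)$ satisfy*

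$$\operatorname{cc}(P)=0,\qquad\operatorname{cc}(Q)\ge1-\eta,\qquad{\rm TV}(P,Q)\ge1-\eta,$$

*and*

$$\max_{|S|\le(1-\varepsilon)n}{\rm TV}(P_S,Q_S)\le\eta.$$

*Proof* Apply Lemma 3.1 to the scheme of length $n/2$ from Proposition 2.2. If $|S|\le(1-\varepsilon)n$, then $S$ omits at least an $\varepsilon$-fraction of one of the halves. □

Call a mechanism *ignorable* if, given the earlier records and the current vector $\xi$, the probability of observing exactly $S$ depends on $\xi$ only through $\xi_S$. This includes data missing at random. It also includes designs that choose each coordinate after looking at the values already seen.

**Corollary 3.1** *Let $G$ be as in Theorem 3.1. Fix a known ignorable mechanism that reveals at most $(1-\varepsilon)n$ entries per record. For every sample size $m$ and every estimator $\hat P$,*

$$\sup_{P\in\mathcal N(G)}\Pr{}_P\big({\rm TV}(\hat P,P)>1/3\big)\ge1/2.$$

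*Moreover, for every test of $\operatorname{cc}=0$ against $\operatorname{cc}\ge0.99$ within $\mathcal N(G)$, the two worst-case error probabilities sum to at least one.*

*Proof* Given the earlier records, a record has density $\pi(S\mid x_S)\,p_S(x_S)$. Here $p_S$ is the marginal density, and $\pi\le1$ is the same under $P$ and $Q$. The two conditional laws are therefore within $2^n\eta$ in total variation. By sequential coupling, the laws of the whole data set are within $m2^n\eta$. For $\eta<1/3$, no estimate is within $1/3$ of both $P$ and $Q$. Both claims follow on letting $\eta\to0$. □

The individual partial correlations between the halves tend to zero in this construction unless the scheme is degenerate. The corollary makes no claim about graph selection under a lower bound on the edge strengths.

### 3.2 A converse with two patterns

**Theorem 3.2** *Let $2\le d\le n/2$ and $\nu=\lfloor n\log d/(8d)\rfloor$. For every graph $G$ on $[n]$ of maximum degree at most $d$, there are sets $S_1,S_2$ of size $n-\nu$ such that*

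$${\rm TV}(P,Q)\le{\rm TV}(P_{S_1},Q_{S_1})+2\,{\rm TV}(P_{S_2},Q_{S_2})\quad\text{for all }P,Q\in\mathcal N(G).$$

*From $Cn^2$ observations of each of $\xi_{S_1}$ and $\xi_{S_2}$, every $P\in\mathcal N(G)$ can be estimated within $1/3$ in total variation with probability at least $0.9$.*

*Proof* We first find two disjoint sets of size $\nu$ with no edge between them, by a standard argument (cf. Axenovich et al. 2021). Let $M_1$ be a uniformly random set of size $\nu$. It avoids a given vertex and all its neighbors with probability at least

$$\Big(1-\frac{\nu}{n-d}\Big)^{d+1}\ge\Big(1-\frac{\log d}{4d}\Big)^{d+1}\ge d^{-3/4}.$$

Since $nd^{-3/4}\ge\nu$, some choice of $M_1$ leaves a suitable set $M_2$.

Put $S_i=[n]\setminus M_i$ and $T=S_1\cap S_2$. Given Gaussian laws $R_1$ on $S_1$ and $R_2$ on $S_2$, define $R$ by drawing $\xi_{S_1}$ from $R_1$ and then $\xi_{M_1}$ from $R_2(\cdot\mid\xi_T)$. By the Markov property, this operation recovers any member of $\mathcal N(G)$ from its two marginals. Changing the conditional law first and the law on $S_1$ second gives

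$${\rm TV}(P,R)\le{\rm TV}\big(P_{S_2},P_T\otimes R_2(\cdot\mid\xi_T)\big)+{\rm TV}(P_{S_1},R_1)\le2\,{\rm TV}(P_{S_2},R_2)+{\rm TV}(P_{S_1},R_1).$$

Take $R_i=Q_{S_i}$ for the first claim. For the second, take the empirical Gaussian laws from Sect. 2.1. □

For large $d$ and $n\gg d$, consider the largest fraction of each record that a planned design can omit while still learning uniformly on every graph of degree $d$. By Corollary 3.1 and Theorem 3.2, its order lies between $\log d/d$ and $\log^2d/d$.

## 4 Independent missingness

In this section, each entry is missing with probability $q\in(0,1)$, independently of all other entries and of the data.

### 4.1 The exponent of the sample complexity

Let $m^*(n,d,q)$ be the least $m\ge1$ with the following property. For every graph $G$ on $[n]$ of maximum degree at most $d$, some estimator based on $m$ records satisfies $\Pr_P({\rm TV}(\hat P,P)\le1/3)\ge2/3$ for all $P\in\mathcal N(G)$. The estimator may use $G$ and $q$.

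**Theorem 4.1** *Let $d\le n/2$ and $qd\ge2$, and let $\nu$ be as in Theorem 3.2. Then*

$$\frac13\,(1-q)^{-n\left(1-C\frac{\log^3(qd)}{qd}\right)}\ \le\ m^*(n,d,q)\ \le\ Cn^2(1-q)^{-(n-\nu)}.\tag{4.1}$$

*The empirical second moment matrix of the complete records, which does not use the graph, succeeds with $Cn^2(1-q)^{-n}$ records. In particular, if $qd\to\infty$ and $qn/\log n\to\infty$, then*

$$\log m^*(n,d,q)=(1+o(1))\,n\log\frac1{1-q}.$$

*For even $n$, the lower bound in (4.1) also holds, on a suitable graph, for testing $\operatorname{cc}=0$ against $\operatorname{cc}\ge0.99$ with both error probabilities at most $1/3$.*

*Proof* A record contains a given set $S$ with probability $(1-q)^{|S|}$. The upper bounds follow from Chebyshev's inequality for the number of such records, together with Theorem 3.2 and Sect. 2.1.

For the lower bound, put

$$u=qd,\qquad\varepsilon=\frac{\log^3u}{u},\qquad L=\log\frac1{1-q}\ge q,\qquad N=\lfloor n/2\rfloor.$$

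We may assume that $u$ exceeds any fixed constant, since otherwise the bound is trivial for large $C$. Then $\varepsilon$ is small, $e/\varepsilon\le u$, and $w(\varepsilon)\le C_1u/\log u\le d/2$. Set

$$k=\Big\lfloor\frac d{2w(\varepsilon)}\Big\rfloor\ge\frac d{4w(\varepsilon)},\qquad N'=\lceil N/k\rceil\le2N/k.$$

Partition $[N]$ into $N'$ nonempty blocks of size at most $k$. Pull back the scheme of length $N'$ from Proposition 2.2 by the map that sums each block. The resulting scheme has width at most $d/2$, and every set that meets at least $\varepsilon N'$ blocks is hiding.

Let $\pi$ be the probability that the missing part of $[N]$ is not hiding. On this event it is contained in a union of $j=\lfloor\varepsilon N'\rfloor$ blocks. Hence

$$\pi\le\binom{N'}j(1-q)^{N-jk}\le\exp\big(\varepsilon N'\log(e/\varepsilon)-(1-2\varepsilon)NL\big).$$

Moreover,

$$\varepsilon N'\log(e/\varepsilon)\le\frac{8N}d\,\varepsilon w(\varepsilon)\log u\le\frac{8C_1N}d\log^3u=8C_1\varepsilon Nq.$$

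Thus $\pi\le\exp(-(1-C_2\varepsilon)NL)$.

Apply Lemma 3.1, and append an independent standard normal variable if $n$ is odd. The missing sets in the two halves are independent, so both fail to be hiding with probability $\pi^2$. The laws of $m$ records under $P$ and $Q$ are therefore within $m(\pi^2+\eta)$ in total variation. A successful estimator or test forces this distance to be at least $1/3$. Letting $\eta\to0$ gives $m\ge1/(3\pi^2)$. Finally, $\varepsilon\ge1/n$, so $2N\ge(1-\varepsilon)n$ and (4.1) follows. □

### 4.2 The role of the side constraint

An elementary bound shows how different the problem becomes when the true precision matrix satisfies the constraint in (1.1). Let $\delta_{ki}$ indicate that entry $i$ of record $k$ is observed, and use the IPW estimate

$$\hat s_{ij}=\frac1m\sum_{k=1}^m\frac{\delta_{ki}\delta_{kj}\,\xi_{ki}\xi_{kj}}{(1-q)^{|\{i,j\}|}}.$$

**Proposition 4.1** *Let $P=\mathcal N(0,\Theta^{-1})$ have variances at most one, and suppose that $\|\Theta\|\le\alpha$. Let $\hat\Theta$ solve (1.1) with $\lambda=0$, and put $\hat P=\mathcal N(0,\hat\Theta^{-1})$. Then the Kullback–Leibler divergence satisfies*

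$$\mathbb E\,{\rm KL}(P\,\|\,\hat P)\le\frac{\sqrt3\,\alpha n}{(1-q)\sqrt m}.$$

*Proof* Write $\Sigma=\Theta^{-1}$. Since $\Theta$ is feasible and $\hat\Theta$ is optimal,

$$2\,{\rm KL}(P\,\|\,\hat P)=\log\det\Theta-\log\det\hat\Theta+\langle\Sigma,\hat\Theta-\Theta\rangle\le\langle\Sigma-\hat s,\hat\Theta-\Theta\rangle\le2\alpha\|\hat s-\Sigma\|.$$

Each $\hat s_{ij}$ is unbiased and has variance at most $3/(m(1-q)^2)$. □

By Pinsker's inequality, $O(\alpha^2n^2/(1-q)^2)$ records suffice in this class. The pairs in Theorem 4.1 can be rescaled to have variances at most one. For fixed $q$ and large fixed $d$, therefore, no estimator has a guarantee that is polynomial in $n$ and independent of $\alpha$. Conversely, Proposition 4.1 shows that an exponential lower bound in this setting requires exponentially ill-conditioned models.

## 5 Conclusion

Without eigenvalue bounds, bounded degree does not let incomplete records substitute for nearly complete ones. On suitable graphs, records that omit a fraction of order $\log^2d/d$ of the variables give no uniform guarantee for estimating the distribution or for testing independence of its halves. Under independent missingness with $qd$ large, sparsity saves only a small fraction of the exponent of complete-case analysis in the worst case. Bounds such as the side constraint of Zhang and Yang (2023) thus have a statistical role, in addition to ensuring that a minimizer exists.

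These are worst-case results, and the absolute constants are very large. We have not closed the gap between $\log d/d$ and $\log^2d/d$ in Sect. 3.

## 6 Appendix

The appendix proves Proposition 2.1, and its notation is local. Throughout, $\Delta$ is a sufficiently large absolute constant, $\mathcal A$ is a set of size $\Delta$, and $r=\lfloor\Delta/5\rfloor$.

### 6.1 A lemma on one grid

Let $(s_a)_{a\in\mathcal A}$ and $(t_b)_{b\in\mathcal A}$ be real numbers that are jointly algebraically independent over $\mathbb Q$. Let $\mathcal C\subseteq\mathbb R^{\mathcal A}$ be the orthogonal complement of $\{(p(s_a))_a:\deg p<r\}$, and define $\mathcal C'$ in the same way from the $t_b$. By interpolation, a nonzero vector in either space has more than $r$ nonzero entries.

Consider arrays with rows indexed by $a$ and columns by $b$. A *decomposition* of an array $\chi$ is an expression $\chi=u+u'$ in which the columns of $u$ lie in $\mathcal C$ and the rows of $u'$ lie in $\mathcal C'$. Its *cost* is the number of nonzero columns of $u$ plus the number of nonzero rows of $u'$.

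The next lemma is a weak form of product expansion. For stronger statements over finite fields, see Kalachev and Panteleev (2025) and Li et al. (2026).

**Lemma 6.1** *If $\chi$ has a decomposition and at most $13\Delta^{3/2}$ nonzero entries, then it has a decomposition of cost at most $r/4$.*

*Proof* Put $k=600\sqrt\Delta$. Let $T\subseteq\mathcal A^2$ have at most $k$ points in each row and column. We first claim that every function on $T$ has the form $(a,b)\mapsto f(s_a,t_b)$, where $f$ is a polynomial of degree less than $r/2$ in each variable. This is a full rank condition on a matrix of monomials. By algebraic independence, it suffices to verify it for one choice of the points.

Partition the rows at random into $J=\lceil\Delta/50\rceil$ groups of prescribed sizes at most 50. The probability that some column has five points of $T$ in one group is at most $\Delta^2\binom{50}5(k/\Delta)^5<1$. Fix a partition for which this does not occur. Choose distinct numbers $\theta_a$ and distinct numbers $t_b$, and put $s_a=j+\delta\theta_a$ for $a$ in group $j$.

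For $j\in[J]$ and $0\le i\le3$, Hermite interpolation gives a polynomial $h_{ji}$ of degree less than $4J\le r/2$ that equals $(s-j)^i+O((s-j)^4)$ near $j$ and vanishes to order four at the other points of $[J]$. As $\delta\to0$, the value $\delta^{-i}h_{ji}(s_a)$ tends to $\theta_a^i$ on group $j$ and to zero elsewhere.

Fix $(a,b)\in T$. A combination of these limits equals one at row $a$, vanishes outside its group, and vanishes on the at most three other rows of the group that meet $T$ in column $b$. Multiply it by a polynomial in $t$ that equals one at $t_b$ and vanishes at the other columns in which the group meets $T$. Degree less than $50k\le r/2$ suffices for this. The product, restricted to $T$, is the indicator of $(a,b)$. Hence the evaluation matrix has full rank for small $\delta$, which proves the claim.

Now let $A_0$ and $B_0$ be the sets of rows and columns in which $\chi$ has more than $k$ nonzero entries. Each has size at most $13\Delta/600\le r/8$. Let $T$ be the part of the support of $\chi$ outside these rows and columns. Since $\chi$ has a decomposition, it is orthogonal to all evaluations of polynomials of degree less than $r$ in each variable. If $T$ contained a point, we could interpolate its indicator on $T$ and multiply by $\prod_{a\in A_0}(s-s_a)\prod_{b\in B_0}(t-t_b)$. This would contradict orthogonality. Thus $T$ is empty.

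For $a\in A_0$, test $\chi$ against $p(s)p'(t)$, where $p$ is the Lagrange polynomial of $a$ on $A_0$ and $p'$ is any polynomial of degree less than $r$ that vanishes on $B_0$. This shows that row $a$ of $\chi$ lies in $\mathcal C'+\mathbb R^{B_0}$. We can therefore subtract vectors of $\mathcal C'$ from the rows in $A_0$ and obtain an array supported on the columns in $B_0$. Testing this array against $p(s)$, with $\deg p<r$, times the Lagrange polynomials on $B_0$ shows that its columns lie in $\mathcal C$. The cost is at most $|A_0|+|B_0|\le r/4$. □

### 6.2 The square complex

We use the following theorem of Lubotzky et al. (1988). Let $\Delta-1$ be a prime congruent to 1 modulo 4. For every sufficiently large prime $p\equiv1\pmod{4(\Delta-1)}$, the group $\Gamma={\rm PSL}_2(\mathbb F_p)$ has a subset $\mathcal A=\mathcal A^{-1}$ of size $\Delta$ whose Cayley adjacency operator has norm at most $2\sqrt\Delta$ on functions of mean zero. This holds for both left and right multiplication. Consequently, for $X,Y\subseteq\Gamma$,

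$$\#\{(g,a)\in X\times\mathcal A:ag\in Y\}\le\frac{\Delta|X||Y|}{|\Gamma|}+2\sqrt{\Delta|X||Y|},\tag{6.1}$$

and the same holds with $ga$ in place of $ag$. Composing the two operators gives

$$\#\{(g,a,b)\in X\times\mathcal A^2:agb\in Y\}\le\frac{\Delta^2|X||Y|}{|\Gamma|}+4\Delta\sqrt{|X||Y|}.\tag{6.2}$$

The elements of $\Omega=\Gamma\times\mathcal A\times\mathcal A$ are called *squares*. For $i,j\in\{0,1\}$, define the following partitions of $\Omega$:

- a *grid of type $ij$* consists of the squares $(g,a,b)$ with a given value of $a^igb^j$;
- an *$E_i$-line* consists of the squares with given values of $a^ig$ and $b$;
- an *$F_j$-line* consists of the squares with given values of $gb^j$ and $a$.

Each grid is parametrized by $(a,b)\in\mathcal A^2$. The columns of a grid of type $ij$ are $E_i$-lines, and its rows are $F_j$-lines. Each line is a row or column of exactly two grids. For an $E_i$-line these have types $i0$ and $i1$, and for an $F_j$-line they have types $0j$ and $1j$.

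Fix $4\Delta$ algebraically independent real numbers $s^i_a,t^j_b$. Let $E_i\subseteq\mathbb R^\Omega$ consist of the functions whose restriction to each $E_i$-line has the form $a\mapsto p(s^i_a)$ with $\deg p<r$. Define $F_j$ in the same way from the $F_j$-lines and the points $t^j_b$. Membership in $E_i^\perp$ or $F_j^\perp$ is again a condition on each line separately.

**Lemma 6.2** *Let $z_0,z_1,z_0',z_1'\in\mathbb R^\Omega$ be supported on a set $U$ of at most $|\Gamma|/(16\Delta^3)$ squares. Suppose that $z_i-z_j'\in E_i^\perp+F_j^\perp$ for all $i,j$. Then there is $x\in\mathbb R^\Omega$ with $x-z_i\in E_i^\perp$ and $x-z_j'\in F_j^\perp$ for all $i,j$.*

*Proof* By assumption we can choose $x_{ij}\in(z_i+E_i^\perp)\cap(z_j'+F_j^\perp)$. Put

$$c_i=x_{i0}-x_{i1}\in E_i^\perp,\qquad c_j'=x_{0j}-x_{1j}\in F_j^\perp,$$

so that

$$c_0-c_1=c_0'-c_1'.\tag{6.3}$$

Call an $E_i$-line *active* if $c_i$ is nonzero on it, and an $F_j$-line active if $c'_j$ is nonzero on it. Choose the $x_{ij}$ to minimize the number $K$ of active lines. One admissible choice has $x_{ij}=0$ on each grid of type $ij$ that misses $U$. Hence

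$$K\le8\Delta^2|U|\le|\Gamma|/(2\Delta).$$

If $K=0$, the four functions $x_{ij}$ coincide and we are done. Suppose that $K>0$. Call a grid *heavy* if more than $r/4$ of its rows and columns are active, and let $K'$ be the number of heavy grids.

*Step 1: $K\le4\Delta K'$.* The square $(g,a,b)$ lies on the $E_0$-line labelled $(g,b)$ and the $E_1$-line labelled $(ag,b)$. For fixed $b$, let $X_b,Y_b\subseteq\Gamma$ be the labels of the active lines of these two kinds. By (6.1) and the bound on $K$, at most

$$(1+2\sqrt\Delta)\sqrt{|X_b||Y_b|}\le2\sqrt\Delta\,(|X_b|+|Y_b|)$$

squares with this $b$ lie on two active $E$-lines. The same argument applies to $F$-lines. So the number of squares on two active $E$-lines, plus the number on two active $F$-lines, is at most $2\sqrt\Delta K$.

Consider an active line, say an $E_0$-line, neither of whose two grids is heavy. The function $c_0$ is nonzero on more than $r$ of its squares. At most $r/2$ of these lie on an active $F$-line, because the $F$-lines through them are the rows of its two grids. By (6.3), the others lie on an active $E_1$-line. The number of active lines with no heavy grid is therefore at most

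$$\frac{2\cdot2\sqrt\Delta K}{r/2}\le\frac K2.$$

Each grid has $2\Delta$ rows and columns, so $K/2\le2\Delta K'$. In particular $K'>0$.

*Step 2: there are no heavy grids.* Write $\bar\imath=1-i$ and $\bar\jmath=1-j$. On a heavy grid of type $ij$, consider

$$\chi=x_{i\bar\jmath}-x_{\bar\imath j}=(x_{i\bar\jmath}-x_{ij})+(x_{ij}-x_{\bar\imath j}).$$

This is a decomposition in the sense of Appendix 6.1, and its cost is the number of active rows and columns of the grid. Any other decomposition $u+u'$ can be realized by replacing $x_{ij}$, on this grid only, with $x_{i\bar\jmath}-u=x_{\bar\imath j}+u'$. The replacement is admissible and does not change the status of any other line. By minimality and Lemma 6.1, $\chi$ has more than $13\Delta^{3/2}$ nonzero entries on the grid.

We also have $\chi=\pm c_{\bar\imath}\pm c'_{\bar\jmath}$. Thus each of these squares lies in a grid of type $\bar\imath\bar\jmath$ that has an active row or column. There are at most $2K$ such grids in total. If a square lies in the grid of type $ij$ labelled $h$, then its grid of type $\bar\imath\bar\jmath$ is labelled $a^{1-2i}hb^{1-2j}$. Apply (6.2) to the four types, using $\mathcal A=\mathcal A^{-1}$ and the Cauchy–Schwarz inequality. With Step 1, this gives

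$$13\Delta^{3/2}K'<\frac{2\Delta^2KK'}{|\Gamma|}+4\Delta\sqrt{2KK'}\le\big(\Delta+4\sqrt8\,\Delta^{3/2}\big)K',$$

a contradiction. □

### 6.3 Two hidden statistics and their product

Define

$$\mathcal Z=\{y=(e_0,e_1,f_0,f_1)\in E_0\times E_1\times F_0\times F_1:\ e_0-e_1=f_0-f_1\}.$$

Let $\mathcal B\subseteq\mathcal Z$ consist of the elements of the form

$$e_i=v_{i0}-v_{i1},\qquad f_j=v_{0j}-v_{1j},\qquad v_{ij}\in E_i\cap F_j.\tag{6.4}$$

For $\phi,\psi\in\mathbb R^{\mathcal A}$, let $y_{\phi,\psi}\in\mathcal Z$ be given by $e_0=e_1=\phi(b)$ and $f_0=f_1=\psi(a)$.

**Lemma 6.3** *Let $U\subseteq\Omega$ with $|U|\le|\Gamma|/(16\Delta^3)$. Every element of $\mathcal Z$ agrees on $U$ with an element of $\mathcal B$.*

*Proof* It suffices to show that a linear functional which depends only on the values on $U$ and vanishes on $\mathcal B$ also vanishes on $\mathcal Z$. Write the functional as

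$$z_0\cdot e_0-z_1\cdot e_1-z_0'\cdot f_0+z_1'\cdot f_1,$$

with coefficients supported on $U$. Its value at (6.4) is $\sum_{i,j}(-1)^{i+j}(z_i-z_j')\cdot v_{ij}$. Hence $z_i-z'_j\in(E_i\cap F_j)^\perp=E_i^\perp+F_j^\perp$. With $x$ from Lemma 6.2, its value on $\mathcal Z$ is $x\cdot(e_0-e_1-f_0+f_1)=0$. □

**Lemma 6.4** *Every element of $\mathcal Z$ is the sum of an element of $\mathcal B$ and some $y_{\phi,\psi}$.*

*Proof* Let $\Pi_V$ denote orthogonal projection onto $V$. On each grid of type $ij$, the projections $\Pi_{E_i}$ and $\Pi_{F_j}$ act on different indices, so they commute. Thus $\Pi_{F_j}$ maps $E_i$ into $E_i\cap F_j$. In particular it preserves $E=E_0+E_1$, and so it commutes with $\Pi_E$.

Let $y\in\mathcal Z$. Then $\Pi_Ef_j\in E\cap F_j$. Writing this as a difference of elements of $E_0$ and $E_1$ and applying $\Pi_{F_j}$, we obtain $\Pi_Ef_j=v_{0j}-v_{1j}$ with $v_{ij}\in E_i\cap F_j$. Since $f_0-f_1\in E$,

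$$e_0-e_1=f_0-f_1=v_{00}-v_{10}-v_{01}+v_{11}.$$

After subtracting (6.4), we may therefore assume that $e_0=e_1$ and $f_0=f_1$.

It remains to show that functions in $E_0\cap E_1$ depend only on $b$. The argument for $F_0\cap F_1$ is symmetric. For fixed $b$, such a function is given by polynomials $p_g,p_g'$ of degree less than $r$ with

$$p_g(s^0_a)=p'_{ag}(s^1_a)\quad\text{for all }g\in\Gamma,\ a\in\mathcal A.\tag{6.5}$$

A common constant solves this linear system. We show that there are no other solutions. The rank is maximal at algebraically independent points, so it suffices to do this for one choice of the points.

Take two disjoint subsets of $\mathcal A$, each of size $r-1$. Let $s^0$ take the values $1,\dots,r-1$ on the first subset and zero elsewhere. Define $s^1$ in the same way from the second subset. Subtract a common constant from a solution so that $x'(g)=p'_g(0)$ has mean zero, and put $x(g)=p_g(0)$. For the remaining $\Delta-2r+2$ elements $a$, Eq. (6.5) reads $x(g)=x'(ag)$. Hence $\|x\|=\|x'\|$, and summing over these $a$ gives

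$$(\Delta-2r+2)\|x\|\le(2\sqrt\Delta+2r-2)\|x'\|.$$

Therefore $x=x'=0$. The other equations in (6.5) now show that every $p_g$ and $p'_g$ also vanishes at $1,\dots,r-1$, so they are all zero. □

Since $2(2r-1)<\Delta$, there are nonzero $\lambda,\mu\in\mathbb R^{\mathcal A}$ such that

$$\sum_a\lambda_a\,p(s^i_a)=\sum_b\mu_b\,p(t^j_b)=0\quad\text{for all }i,j\text{ and }\deg p\le2r-2.\tag{6.6}$$

Fix $a_*\in\mathcal A$ and define

$$\sigma_g(y)=\sum_b\mu_b\,e_0(g,a_*,b),\qquad\tau_g(y)=\sum_a\lambda_a\,f_0(g,a,a_*).$$

Let $\sigma(y)$ and $\tau(y)$ be their averages over $g\in\Gamma$. For $u,v\in\mathbb R^\Omega$, put

$$[u,v]=\frac1{|\Gamma|}\sum_{g,a,b}\lambda_a\mu_b\,u(g,a,b)\,v(g,a,b).$$

**Lemma 6.5** *The functionals $\sigma$ and $\tau$ vanish on $\mathcal B$, and $(\sigma,\tau)(y_{\phi,\psi})=(\mu\cdot\phi,\lambda\cdot\psi)$. For all $y,\tilde y\in\mathcal Z$,*

$$[e_0,\tilde f_1]-[f_0,\tilde e_1]=\sigma(y)\tau(\tilde y)-\tau(y)\sigma(\tilde y).\tag{6.7}$$

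*Proof* In (6.4) we have $e_0\in F_0+F_1$. For each $j$, the squares with $a=a_*$ form a union of $F_j$-lines. Summing (6.6) over these lines gives $\sigma=0$ on $\mathcal B$. The argument for $\tau$ is symmetric, and the values at $y_{\phi,\psi}$ are immediate.

By (6.6), $[u,v]=0$ whenever $u$ and $v$ lie in the same one of $E_0,E_1,F_0,F_1$. If $y$ has the form (6.4), the left side of (6.7) is therefore

$$[v_{00},\tilde f_1-\tilde e_1]=[v_{00},\tilde f_0-\tilde e_0]=0.$$

If $\tilde y$ has the form (6.4), it is

$$[f_0-e_0,v_{11}]=[f_1-e_1,v_{11}]=0.$$

By Lemma 6.4, it remains to check (6.7) at $y_{\phi,\psi}$ and $y_{\tilde\phi,\tilde\psi}$. There both sides equal $(\mu\cdot\phi)(\lambda\cdot\tilde\psi)-(\lambda\cdot\psi)(\mu\cdot\tilde\phi)$. □

### 6.4 Proof of Proposition 2.1

The form (6.7) becomes a square once $\tau(\tilde y)=\sigma(y)$ and $\tau(y)=0$. We impose these two dense equations by sparse ones, using flows on the edges $g\to ag$. For $\varphi\in\mathbb R^{\Gamma\times\mathcal A}$, let

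$$\operatorname{div}\varphi(g)=\sum_a\big(\varphi(g,a)-\varphi(a^{-1}g,a)\big).$$

The coordinates of the scheme are those of $(y,\tilde y,\varphi,\varphi')$, so its length is $(8\Delta^2+2\Delta)|\Gamma|$. Impose

$$y,\tilde y\in\mathcal Z,\qquad\operatorname{div}\varphi(g)=\sigma_g(y)-\tau_g(\tilde y),\qquad\operatorname{div}\varphi'(g)=\tau_g(y)\quad(g\in\Gamma).\tag{6.8}$$

Membership in $\mathcal Z$ is expressed by at most $\Delta$ equations on each line and one equation at each square. Thus every equation in (6.8) involves $O(\Delta)$ coordinates, and every coordinate occurs in $O(\Delta)$ equations.

Let $H$ be the matrix of the sum of the squares of these equations. Let $B$ be the symmetric matrix of the left side of (6.7), and let $\ell$ represent $\sigma(y)$. The width is bounded in terms of $\Delta$ alone. Divergences sum to zero, so $\tau(\tilde y)=\sigma(y)$ and $\tau(y)=0$ on $\ker H$. Identity (6.7) then gives (2.3).

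Now fix any $t\le|\Gamma|/(32\Delta^5)$ coordinates. We find a solution of (6.8) that vanishes on them and has $\sigma(y)=1$.

Delete the at most $t$ edges at which a fixed coordinate of $\varphi$ or $\varphi'$ is located, and consider the components of the remaining undirected graph. By (6.1), a set $X$ with $|X|\le|\Gamma|/2$ has at least $(\Delta/2-2\sqrt\Delta)|X|\ge|X|$ outgoing edges. All edges leaving a component have been deleted. Hence the union $T$ of the components of size at most $|\Gamma|/2$ has $|T|\le t$, and $\Gamma\setminus T$ is a single component.

Let $U$ consist of $T\times\mathcal A^2$ and the squares at which a fixed coordinate of $y$ or $\tilde y$ is located. Then $|U|\le(\Delta^2+1)t\le|\Gamma|/(16\Delta^3)$. By Lemmas 6.3 and 6.5, there are $y,\tilde y\in\mathcal Z$ that vanish on $U$ and satisfy

$$(\sigma,\tau)(y)=(1,0),\qquad(\sigma,\tau)(\tilde y)=(0,1).$$

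The two divergences prescribed in (6.8) vanish on $T$ and sum to zero. They are therefore realized by flows supported on a spanning tree of the component $\Gamma\setminus T$. This is the required solution.

We have shown that the complement of any set containing at most a fixed positive fraction of the coordinates is hiding. By the prime number theorem for arithmetic progressions, consecutive available values of $|\Gamma|$ eventually have ratio at most two. Every sufficiently large length is then obtained by padding $H$, $B$ and $\ell$ with zeros, which at most halves this fraction. □
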